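# Optimization Flow Control with On-line Measurement and Multiple Paths: Graded Backlog Prices and the 1/h Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Low proposed two extensions of optimization flow control: a link may use its own backlog as its price, and a source may send on the cheapest of several paths. We study them together, in a slotted packet network with Poisson traffic, prescribed path sets, unlimited buffers and instantaneous price feedback.

First, we show that a link's own buffer contains enough information for optimal control. Each link sorts its packets by hop count, raises each count to a power that decreases with the hop count, announces the largest value as its price, and serves that class first. On any topology this algorithm is stable at every load below capacity, and its long-run utility tends to the optimum as the step size tends to zero. It uses no virtual queues and no neighbor's backlog.

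Second, we find exactly what is guaranteed when all links apply the same function to their total backlog. If paths have at most $h$ links, every load below $1/h$ is stable under any work-conserving discipline. For $h\ge2$, and for a class of price functions that includes all positive powers, there are unstable FIFO networks at loads arbitrarily close to $1/h$.

## 1 Introduction

Optimization flow control (OFC) treats congestion control as a distributed solution of a utility maximization problem [10, 13]. Links adjust prices according to the rates of the sources that use them, and sources adjust rates according to prices. Low [12] proposed two extensions. With *on-line measurement*, a link's price is a multiple of its backlog, so sources need not report their rates. With *multiple paths*, a source routes its traffic over its cheapest paths. This paper asks whether one can have both.

The difficulty is that a link sees what upstream buffers release, which can differ greatly from what the sources are sending. A packet's path is chosen at birth, but the packet affects the price of a link only when it gets there. Until then it is hidden in upstream buffers. A smaller step size does not help, because it enlarges the hidden backlog along with the visible one. We prove two results.

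First, the difficulty can be removed by a change in the price formula. Let $b_{lk}$ be the number of packets waiting at link $l$ for their $k$th hop. The link announces the *graded price*

$$p_l=\gamma\max_k b_{lk}^{\alpha_k},\qquad 1\ge\alpha_1>\alpha_2>\cdots>0,$$

and gives priority to a class that attains the maximum. The resulting algorithm is stable whenever the minimum source rates are strictly feasible, and its utility gap vanishes with $\gamma$ (Theorem 1). This holds on every topology, and also with multicast trees and interference constraints. In a wired feed-forward network a single FIFO queue per link is enough.

Second, suppose every link uses the same function $f$ of its total backlog, as in [12], and paths have at most $h$ links. The network is stable if the minimum rates can be routed within a fraction less than $1/h$ of the capacities (Theorem 2). If $f$ satisfies a mild growth condition, no larger fraction can be guaranteed, even for unit-capacity FIFO links and however ties are broken (Theorem 3). Two-hop paths can therefore already lose half the capacity. The same example shows that, among nonincreasing exponents, the strict decrease in Theorem 1 is necessary, and that hop-dependent step sizes cannot replace it (Corollary 1).

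Three remarks are in order. The exponents in Theorem 1 can all be arbitrarily close to 1, so the prices can be nearly linear. The theorem concerns throughput and utility, and the backlogs it needs can be very large. Finally, we do not use the convergence theorem stated in [12] for single paths. The proof of Lemma 3 there bounds $\sum_l\pi_l^2-2\sum_{l<l'}|\pi_l||\pi_{l'}|$ below by $\|\pi\|_1^2$, which fails when two components are nonzero.

Earlier throughput-optimal routing algorithms use more information. Backpressure [19, 16] compares per-destination queues at neighboring nodes. The source routing schemes of [1, 18] charge a packet to all links of its route at birth, which is the communication that on-line measurement is meant to avoid. The policy of [20], for acyclic multiclass networks, is centralized and uses per-route queues. Closest to our question, Sinha and Modiano [18] suggest replacing their virtual queues by physical backlogs and conjecture that throughput optimality survives. Theorems 2 and 3 give the exact guarantee of this heuristic in wired FIFO networks with prescribed paths, and Theorem 1 repairs it. For fixed routes, the policies of [4, 9] avoid per-flow queues. Max-weight scheduling on physical backlogs can be unstable, and the stabilizing weights of [5] depend on the traffic intensities.

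Several of our ingredients have precedents. Ordered buffer classes are used to avoid deadlock [7], and early hops are favored for stability in [8, 20]. Unequal exponents are used in [14] to protect queues from heavy-tailed traffic. Our utility bound follows the drift method of [16]. Load bounds of order $1/h$ are known for given routes [6, 11]. Oscillations are known in shortest-path routing [3] and in flow control with real queues [2]. Our unstable network combines the herd effect of stale information [15] with the diversion of traffic onto longer paths, which also destabilizes an overlay policy in [17].

Section 2 describes the model and the direct combination of Low's algorithms. Section 3 treats graded prices and Section 4 uniform prices.

## 2 Model and basic algorithm

### 2.1 Model

There is a finite set $L$ of links, with integer capacities $c_l\ge1$, and a finite set $S$ of sources. A *path* is a sequence of at most $h$ distinct links. Source $s$ has a finite nonempty set $R(s)$ of paths. We regard these sets as disjoint and write $R$ for their union.

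The rate of source $s$ lies in $I_s=[m_s,M_s]$, where $0\le m_s\le M_s<\infty$. Its utility $U_s$ is increasing, concave and continuously differentiable. The source is *inelastic* if $m_s=M_s$. Write $U(x)=\sum_sU_s(x_s)$.

A flow $y=(y_r)\ge0$ *supports* $x$ if $\sum_{r\in R(s)}y_r=x_s$ for all $s$. Put $y^l=\sum_{r\ni l}y_r$, and let $\rho(x)$ be the minimum of $\max_l y^l/c_l$ over flows that support $x$. The *load* of the network is $\rho=\rho(m)$. The optimization problem is

$$\mathbf P:\qquad U^*=\max\{U(x):\ x_s\in I_s,\ \rho(x)\le1\}.$$

For prices $p\ge0$ let $p^s=\min_{r\in R(s)}\sum_{l\in r}p_l$ and $c(p)=\sum_lp_lc_l$. The dual function is

$$D(p)=\sum_s\max_{x_s\in I_s}\big(U_s(x_s)-x_sp^s\big)+c(p).$$

Every supporting flow satisfies $\sum_sx_sp^s\le\sum_lp_ly^l$. Hence

$$\sum_sx_sp^s\le\rho(x)\,c(p).\tag{1}$$

In particular $D(p)\ge U^*$.

Time is slotted and the network starts empty. In slot $t$, source $s$ chooses a rate $x_s(t)$ and generates $a_s(t)$ packets. Given the past, these are independent Poisson variables with means $x_s(t)$. Each packet receives a path at birth and joins its first link at once. A packet sent by a link in slot $t$ joins its next link in slot $t+1$.

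Links are work conserving. If $\hat x^l(t)$ packets join link $l$ in slot $t$, its backlog obeys

$$b_l(t+1)=[\,b_l(t)+\hat x^l(t)-c_l\,]^+ .$$

We call the network *stable* if, for every $l$,

$$\lim_{\theta\to\infty}\ \limsup_{T\to\infty}\ \frac1T\sum_{t<T}\mathbb P\big(b_l(t)>\theta\big)=0 .$$

We write $\mathbb E_t$ for expectation given the history up to and including the choice of $x(t)$.

### 2.2 Algorithm B1

Fix a nondecreasing unbounded function $f:[0,\infty)\to[0,\infty)$.

**Algorithm B1: uniform prices**

*Link $l$'s algorithm.* In slot $t$, announce $p_l(t)=f(b_l(t))$.

*Source $s$'s algorithm.* In slot $t$:

1. Find the least path price $p^s(t)$.
2. Choose $x_s(t)\in I_s$ to maximize $U_s(x_s)-x_sp^s(t)$.
3. Assign each new packet to a path of price $p^s(t)$, breaking ties in any way.

With $f(b)=\gamma b$ and even splitting of ties, this joins the link rule of Algorithm A2 in [12] to the source rule of Algorithm A3.

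## 3 OFC with graded prices

### 3.1 Model

In this section we allow two extensions, as in [18].

A route may be a *tree*. Each of its links then has at most one predecessor in the route, and a packet sent by a link is copied to all of that link's successors.

Links may also *interfere*. The capacity vector $(c_l(t))$ is then chosen in each slot from a finite set $\mathcal C$ of nonnegative integer vectors, in which every link has positive capacity in some vector. We redefine $c(p)=\max_{c\in\mathcal C}\sum_lp_lc_l$. We let $\rho(x)$ be the least number such that $y^l\le\rho(x)c_l$ for all $l$, for some supporting $y$ and some $c$ in the convex hull of $\mathcal C$. Inequality (1) still holds. The wired model is the case $\mathcal C=\{c\}$.

A *grading* assigns to each route $r$ and link $l\in r$ a grade $k(r,l)\in\{1,\dots,H\}$ that strictly increases along the route. Hop count is a grading on every network. A network is *feed-forward* if it has a grading that depends only on $l$. Let $b_{lk}(t)$ be the number of packets of grade $k$ in the backlog of link $l$.

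### 3.2 Algorithm B2

Fix exponents $\alpha_k\in(0,1]$, weights $\omega_k>0$ and a step size $\gamma\in(0,1]$. The source algorithm is that of B1.

**Algorithm B2: graded prices**

*Link $l$'s algorithm.* In slot $t$:

1. Announce $p_l(t)=\gamma\max_k\omega_k\,b_{lk}(t)^{\alpha_k}$.
2. Give priority to one grade that attains the maximum. Otherwise serve in any order.

If links interfere, use a capacity vector that attains $c(p(t))$.

When the grade depends only on the link, step 2 is vacuous and the price is a function of the total backlog. Our condition is:

**C1:** $1\ge\alpha_1>\alpha_2>\dots>\alpha_H>0$.

Put $\beta=\max_{k\ge2}\alpha_k/\alpha_{k-1}<1$, with $\beta=0$ if $H=1$.

**Theorem 1** *Suppose C1 holds and $\rho<1$. There is a constant $C$, depending on the network, the utilities and $(\alpha_k,\omega_k)$ but not on $\gamma$, such that Algorithm B2 has the following properties.*

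*(a) Every moment of the total backlog has a bounded time average. In particular the network is stable.*

*(b) Rates and prices are nearly optimal:*

$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,U(x(t))\ge U^*-C\gamma^{1-\beta},\qquad \limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,D(p(t))\le U^*+C\gamma^{1-\beta}.$$

*(c) If $U_s''\le-\nu<0$ for all $s$ and $x^*$ solves $\mathbf P$, then*

$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,\|x(t)-x^*\|_2^2\le\frac{2C}{\nu}\gamma^{1-\beta}.$$

For example, $\alpha_k=1/k$ gives a gap of order $\gamma^{1/H}$. A price of order one then corresponds to a grade-$k$ backlog of order $\gamma^{-k}$.

The proof rests on two lemmas. Throughout, $C$ denotes constants independent of $t$ and $\gamma$. Put $q_l=p_l/\gamma$ and $Q=\max_lq_l$.

Let $w_{lk}(t)$ count the packets born before slot $t$ that link $l$ has yet to send, and that have grade $k$ at $l$. This count includes the hidden packets, so the link cannot observe it. The first lemma says that pricing $w_{lk}$ instead of $b_{lk}$ would make a difference of lower order than the largest price.

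**Lemma 1** *Under C1, at all times,*

$$0\le\omega_kw_{lk}^{\alpha_k}-\omega_kb_{lk}^{\alpha_k}\le C(1+Q)^\beta .$$

**Proof.** Clearly $w_{lk}\ge b_{lk}$. A packet counted in $w_{lk}$ but not in $b_{lk}$ was either sent by an upstream link in the previous slot, or has a copy waiting upstream with a grade less than $k$. Therefore

$$w_{lk}-b_{lk}\le C+\sum_{l'}\sum_{k'<k}b_{l'k'} .$$

For $k=1$ the right side is constant. For $k\ge2$ it is at most $C(1+Q)^{1/\alpha_{k-1}}$, because $b_{l'k'}\le(Q/\omega_{k'})^{1/\alpha_{k'}}$ and $\alpha_{k'}\ge\alpha_{k-1}$. Now use $w^{\alpha}-b^{\alpha}\le(w-b)^{\alpha}$ for $\alpha\le1$. ∎

Define

$$V(t)=\sum_{l,k}\frac{\omega_k}{1+\alpha_k}\,w_{lk}(t)^{1+\alpha_k},\qquad \Delta V=V(t+1)-V(t).$$

**Lemma 2** *Under C1,*

$$\gamma\,\mathbb E_t\Delta V\le U(x(t))-D(p(t))+C\gamma^{1-\beta}\big(1+\|p(t)\|_\infty\big)^\beta .\tag{2}$$

**Proof.** Let $a_{lk}$ be the number of packets born in slot $t$ that will use $l$ with grade $k$. Let $d_{lk}$ be the number of grade-$k$ packets that $l$ sends in slot $t$. Then $w_{lk}$ changes by the integer $z_{lk}=a_{lk}-d_{lk}$. Since $|u^\alpha-v^\alpha|\le|u-v|^\alpha$,

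$$\Big|\Delta V-\sum_{l,k}\omega_kw_{lk}^{\alpha_k}z_{lk}\Big|\le\sum_{l,k}\omega_kz_{lk}^2 .\tag{3}$$

The right side has bounded conditional moments of all orders.

Every new packet takes a cheapest route. By Lemma 1,

$$\sum_{l,k}\omega_kw_{lk}^{\alpha_k}a_{lk}\le\sum_sa_s(t)\Big(\frac{p^s}{\gamma}+C(1+Q)^\beta\Big).$$

If $k^*$ is the grade that has priority at link $l$, then

$$\sum_k\omega_kw_{lk}^{\alpha_k}d_{lk}\ge q_l\min\{c_l(t),b_{lk^*}\}\ge q_lc_l(t)-C,$$

because $q_l$ is bounded when $b_{lk^*}<c_l(t)$. Combining these estimates gives

$$\gamma\,\mathbb E_t\Delta V\le\sum_sx_s(t)p^s-c(p)+C\gamma(1+Q)^\beta .$$

By the source algorithm, the first two terms equal $U(x(t))-D(p)$. Finally, $\gamma(1+Q)^\beta=\gamma^{1-\beta}(\gamma+\|p\|_\infty)^\beta$ and $\gamma\le1$. ∎

**Proof of Theorem 1.** Apply (1) with $x=m$, and note that $c(p)\ge\|p\|_\infty$. This gives $D(p)\ge U(m)+(1-\rho)\|p\|_\infty$. Since $U$ is bounded and $\beta<1$, inequality (2) yields

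$$\gamma\,\mathbb E_t\Delta V\le C-\tfrac12(1-\rho)\|p(t)\|_\infty .\tag{4}$$

Summing over $t$, we obtain

$$\frac1T\sum_{t<T}\mathbb E\|p(t)\|_\infty\le C,\qquad \mathbb EV(T)\le CT/\gamma .\tag{5}$$

(a) Put $W=1+V$. Since $2\alpha_k\le1+\alpha_k$, inequality (3) gives $|\Delta V|\le W^{1/2}\xi$, where $\xi$ has bounded conditional moments. For an integer $j\ge2$, the binomial theorem and (4) give

$$\mathbb E_tW(t+1)^j-W^j\le W^{j-1}\big(C'-\tfrac12(1-\rho)Q\big)\le C''-W^{j-1}.$$

Here $C'$ and $C''$ may depend on $j$ and $\gamma$. The last step holds because $W$ is bounded when $Q$ is, by Lemma 1. Summing over $t$ bounds the time average of $\mathbb EW^{j-1}$, which proves (a).

(b) Average (2) over $t<T$. Using $V(0)=0$, $V(T)\ge0$ and (5),

$$\frac1T\sum_{t<T}\mathbb E\,D(p(t))\le\frac1T\sum_{t<T}\mathbb E\,U(x(t))+C\gamma^{1-\beta}.\tag{6}$$

The first claim follows from $D\ge U^*$.

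For the second claim, let $\bar x,\bar y,\bar c$ be the expected averages of the rates, route flows and capacities over $t<T$. Then $\bar y$ supports $\bar x$, and

$$\bar y^l\le\bar c_l+\frac1T\sum_k\mathbb Ew_{lk}(T).$$

The last term tends to zero by (5) and Jensen's inequality. So every limit point of $\bar x$ is feasible for $\mathbf P$. By concavity, the upper limit of the average utility is at most $U^*$. Now apply (6).

(c) The rate $x_s(t)$ maximizes the $\nu$-strongly concave function $U_s(x_s)-x_sp^s(t)$ on $I_s$. Comparing it with $x_s^*$ and using (1) gives

$$D(p(t))\ge U^*+\frac\nu2\|x(t)-x^*\|_2^2 .$$

The claim follows from (b). ∎

## 4 OFC with uniform prices

We return to the wired model of Section 2 and to Algorithm B1.

### 4.1 Loads below 1/h

**Theorem 2** *If $\rho<1/h$, Algorithm B1 is stable under every work-conserving discipline and every tie-breaking rule.*

**Proof.** Let $B_\theta(t)=\{l:b_l(t)>\theta\}$ and

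$$\Psi(\theta)=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\sum_{l\in B_\theta(t)}c_l .$$

This bounded nonincreasing function has a limit $\Psi_\infty$. We must show that $\Psi_\infty=0$.

Fix $\theta$ and $A$. Choose $\theta'\ge\max_lc_l$ so that $f(\theta')$ exceeds both $hf(\theta)$ and $\max_sU_s'(m_s)$. Call a packet born in slot $t$ *heavy* if its path meets $B_{\theta'}(t)$, or if its source generates more than $A$ packets in that slot. Call it *light* otherwise.

*The birth rate of heavy packets.* If a cheapest path of $s$ meets $B_{\theta'}(t)$, then $p^s(t)\ge f(\theta')$. In that case $x_s(t)=m_s$ and every path of $s$ meets $B_\theta(t)$. Let $y$ support $m$ with $y^l\le\rho c_l$. The conditional mean number of heavy births in slot $t$ is then at most

$$\sum_{r\text{ meets }B_\theta(t)}y_r+\delta_A\ \le\ \rho\sum_{l\in B_\theta(t)}c_l+\delta_A .\tag{7}$$

Here $\delta_A$ accounts for batches larger than $A$. It tends to zero as $A\to\infty$, since rates are bounded.

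*The number of light packets.* Consider the latest slot in which a light packet was born on path $r$. In that slot $r$ carried at most $h\theta'$ waiting packets, $\sum_lc_l$ packets in transit and $A$ new packets. So the network never holds more than

$$Z=|R|\Big(h\theta'+\sum_lc_l+A\Big)$$

light packets.

*Service at long queues.* Fix $\theta''>\theta'$. Consider a maximal run of slots with $b_l>\theta'$. Throughout it, link $l$ sends $c_l$ packets per slot, and no light packet through $l$ is born. Hence at most $Z$ of the packets sent are light.

If $b_l$ exceeds $\theta''$ during the run, the run lasts at least $(\theta''-\theta')/c_l$ slots. At most $1+Tc_l/(\theta''-\theta')$ such runs begin before $T$. Each heavy packet is sent by at most $h$ links. With (7), this gives

$$\Psi(\theta'')\le h\big(\rho\Psi(\theta)+\delta_A\big)+\frac{Z\sum_lc_l}{\theta''-\theta'} .$$

Let $\theta''\to\infty$, and then $A,\theta\to\infty$. We obtain $\Psi_\infty\le h\rho\Psi_\infty$, so $\Psi_\infty=0$. ∎

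### 4.2 Loads above 1/h

The converse needs a growth condition.

**C2:** $f$ is strictly increasing, and for some $\kappa_0$ we have $f(\kappa_0b)\ge2f(b)$ for all large $b$.

All positive powers and all strictly increasing convex functions satisfy C2, with or without a nonnegative additive constant. The logarithm does not.

**Theorem 3** *Suppose C2 holds, $h\ge2$ and $1/h<\rho_0<1$. There is a feed-forward network with unit-capacity FIFO links, inelastic sources, paths of at most $h$ links and load less than $\rho_0$, on which Algorithm B1 is unstable for every tie-breaking rule. With positive probability its backlog grows linearly in time.*

The network has two parts. In the first, traffic displaced from single links congests chains of $h$ links, and so displaces more traffic than before. Repeating this multiplies the displaced traffic, but the queues shrink at each level. In the second part, the displaced traffic passes through short FIFO queues to a bank of parallel links, called gates. Sources keep choosing the cheapest gate until their packets begin to reach it. This builds long queues, which displace the traffic that drives the first part.

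We use only two properties of the prices.

**P1:** There is $\kappa\ge1$ such that, for all large $b$, a path with a backlog of at least $\kappa b$ at some link is strictly dearer than any path whose backlogs are all at most $b$.

**P2:** Of two gates, the one with the larger backlog is strictly dearer.

Both follow from C2, since $f(\kappa b)>hf(b)$ when $\kappa$ and $b$ are large.

**Parameters.** Choose $\lambda\in(1,\rho_0h)$. Enlarge $\kappa$ so that

$$\frac\lambda h+\frac h{4\kappa}<\rho_0 .\tag{8}$$

Choose $J$ with $\lambda^J\rho_0\ge12$. Put $\epsilon_j=(4\kappa)^{-j}$ and $\sigma=\epsilon_{J+1}\le1/16$. For a large even integer $n$, define $\mu$, $\Lambda$ and $\eta$ by

$$\mu=4^{1/n},\qquad \Lambda=\frac3{\mu-1},\qquad \frac{\mu}{1+\eta}=1+\frac{\mu-1}{\Lambda}.\tag{9}$$

As $n\to\infty$ we have $\mu\to1$, $\Lambda/n\to3/\ln4$ and $\Lambda\eta\to3$. We may therefore assume

$$0<\eta<\mu-1\le\sigma/4,\qquad \Lambda\le3n,\qquad \Lambda\eta\ge2 .\tag{10}$$

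**Links.** For $1\le j\le J$ there are $N_j=\lceil\lambda^{j-1}\rho_0n/4\rceil$ *chains of level $j$*, each made of $h$ links in series. There are also $N=\lceil\Lambda\rceil$ links called *feeders* and $n$ links called *gates*, numbered $0,\dots,n-1$.

**Local sources.** Every link is the first link of one source that has a single path.

- At a link of a level-$j$ chain, the source has rate $\epsilon_j$ and its path runs to the end of the chain.
- At a feeder, it has rate $1+\eta-\Lambda/N$ and uses only that link.
- At a gate, it has rate $\sigma$ and uses only that link.

**Adaptive sources.** Each of these has a distinguished path, its *home*. The homes of level 1 are the $n/2$ paths (gate $g$, gate $g+n/2$) with $0\le g<n/2$. The homes of level $j+1$ are the $hN_j$ single links of the level-$j$ chains.

- For $j\le J$, there is a level-$j$ source for each pair of a level-$j$ home and a level-$j$ chain. It may use that home or that whole chain. These sources have equal rates, adding up to 1 for each chain.
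- There is a level-$(J+1)$ source for each pair of a level-$(J+1)$ home and a feeder. It may use that home, or that feeder followed by any one gate. These sources have equal rates, adding up to $\Lambda/N$ for each feeder.

The network is feed-forward. Grade chain links by position, feeders by 1, gates $g<n/2$ by 2, and the other gates by 3.

**Lemma 3** *For large $n$ the load is less than $\rho_0$.*

**Proof.** Route every adaptive source on its home. A feeder carries at most $\eta+1/N$, which tends to zero. A gate carries $2N_1/n+\sigma$, which tends to $\rho_0/2+\sigma$.

A link of level $j<J$ carries at most $N_{j+1}/(hN_j)+h\epsilon_j$, and $N_{j+1}/N_j\to\lambda$. A link of level $J$ carries at most $\Lambda/(hN_J)+h\epsilon_J$, and $\Lambda\le3n\le\lambda N_J$. By (8), all these quantities are less than $\rho_0$ for large $n$. ∎

Fix such an $n$. From now on, constants in $O(\cdot)$ depend only on the network.

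Take a large integer $t_0$, number the first slot $t_0-1$, and put $\tau_i=\mu^it_0$. Let $\Omega$ be the event that both of the following hold.

1. In the first slot the adaptive sources generate nothing. The local sources generate exactly the batches that leave a backlog of $\lceil\epsilon_jt_0\rceil$ at each level-$j$ link, $\lceil\eta t_0\rceil$ at each feeder, and $\lceil\tau_g-(1-\sigma)t_0\rceil$ at gate $g$.
2. For all $s$ and all $t\ge t_0$, the number of packets generated by $s$ in $[t_0,t)$ is within $t^{2/3}$ of $m_s(t-t_0)$.

The first event has positive probability. The second is independent of it, and its probability tends to one as $t_0\to\infty$, by the law of the iterated logarithm. So $\mathbb P(\Omega)>0$ for large $t_0$.

A *restricted run* is an evolution on $\Omega$ in which every adaptive source uses only cheapest paths among those other than its home.

In a restricted run, the first link of a level-$j$ chain receives traffic at rate $1+\epsilon_j$. Each later link receives one packet per slot from its busy predecessor, plus local traffic at rate $\epsilon_j$. A feeder receives traffic at rate $1+\eta$. For large $t_0$ none of these links ever empties, and

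$$b_l(t)=\epsilon_jt+O(t^{2/3})\ \text{ at level }j,\qquad b_l(t)=\eta t+O(t^{2/3})\ \text{ at a feeder}.\tag{11}$$

The gates are described by the next lemma, which is proved in the Appendix.

**Lemma 4** *If $t_0$ is large, the following holds in every restricted run and for all $t\ge t_0$. Some gate has a backlog of at most $2\sigma t$, and every home of level 1 contains a gate with a backlog of at least $t/2$.*

**Proof of Theorem 3.** Take $t_0$ large and consider a restricted run. By (11) and Lemma 4, a source of level $j\in\{1,\dots,J+1\}$ always has a path, other than its home, on which every backlog is at most $2\epsilon_jt$. Its home contains a link with a backlog of at least

$$\epsilon_{j-1}t/2=\kappa\cdot2\epsilon_jt .$$

By P1 the home is strictly dearer.

Now run B1 on $\Omega$, and suppose a home is first used in slot $t$. The history before that slot is the beginning of a restricted run. So no home is cheapest in slot $t$, a contradiction. Hence the run of B1 is a restricted run, and (11) gives linear growth. ∎

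FIFO service is needed only at the feeders, where every packet is on its first hop. For $f(b)=\gamma b$, the same network is unstable for every $\gamma>0$. Since it is feed-forward, Theorem 1 shows that graded prices stabilize it without changing the FIFO discipline.

**Corollary 1** *Let $1\ge\alpha_1\ge\dots\ge\alpha_H>0$, let the weights $\omega_k>0$ be arbitrary, and let service be FIFO within each grade. Algorithm B2 is stable for every network of load less than 1, with every grading in $\{1,\dots,H\}$, if and only if C1 holds. If C1 fails, there are unstable networks of load less than any given $\rho_0>1/2$.*

**Proof.** Sufficiency is Theorem 1. Suppose $\alpha_k=\alpha_{k+1}=\alpha$, and use the construction above with $h=2$.

Give grade $k$ to feeders and to first links of chains. Give grade $k+1$ to gates and to second links of chains. The only exception is that a level-1 home has grade $k$ at its first gate.

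While homes are unused, each link holds a single grade and serves it in FIFO order. Its price is $\gamma\omega_kb_l^\alpha$ or $\gamma\omega_{k+1}b_l^\alpha$, and all gates use the latter. So P1 and P2 hold, and the proof of Theorem 3 applies. ∎

## 5 Conclusion

On-line measurement and multiple paths can be combined without loss of throughput, and with a utility loss that vanishes with the step size. It suffices that prices respond to backlog more steeply on early hops than on late ones. With a common price function satisfying C2, the guaranteed fraction of capacity is exactly $1/h$, and FIFO attains the worst case among work-conserving disciplines.

We have not determined how much backlog such local prices must use as $h$ grows. Nor do we know whether prices computed from the current buffer can achieve full capacity with one FIFO queue per link when the network is not feed-forward.

## Appendix: Proof of Lemma 4

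Call the packets of the level-$(J+1)$ sources *through packets*. On $\Omega$, the number born in $[t,t')$ is $\Lambda(t'-t)+O(t'^{2/3})$. By (11) and FIFO service,

$$\text{a through packet born in slot }t\text{ reaches its gate at time }(1+\eta)t+O(t^{2/3}).\tag{12}$$

For $0\le g<n$, let $G_g(t)$ be $\tau_g$ plus the number of through packets that reach gate $g$ before slot $t$. Indices of gates and of $G$ are read modulo $n$. Until gate $g$ first empties, its backlog is

$$G_g(t)-(1-\sigma)t+O(t^{2/3}).\tag{13}$$

Put $\Delta_i=\tau_i^{3/4}$. Suppose $t\le\mu^2\tau_i$ and no gate has yet emptied. By (13) and P2, a gate is not chosen in slot $t$ if its $G$ exceeds that of another gate by $\Delta_{i-1}$ or more.

We show that the gates are chosen in cyclic order. Set $t_0^+=t_0$, and $e_j=\tau_j$ for $0\le j<n$. For $i\ge0$ make the following definitions recursively.

- $t_{i+1}$ is the first slot from $t_i^+$ on with $G_i\ge e_{i+1}-\Delta_i$.
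- $t_{i+1}^+$ is the first slot from $t_i^+$ on with $G_i\ge e_{i+1}+\Delta_i$.
- *Batch $i$* consists of the through packets born in $[t_i,t_{i+1}^+)$ and assigned to gate $i$.
- $e_{i+n}$ is $e_i$ plus the size of batch $i$.

Fix a small $\zeta>0$, depending only on the network, and then take $t_0$ large. We prove the following by induction on $i$.

**(I1)** No gate is empty in $[t_0,t_i^+]$. For each $0\le j<i$ we have $t_j^+<t_{j+1}\le t_{j+1}^+\le t_{j+1}+3\Delta_j$. Through packets born in $[t_j^+,t_{j+1})$ go to gate $j$, and those born in $[t_{j+1},t_{j+1}^+)$ go to gate $j$ or $j+1$.

**(I2)** $|t_j/\tau_j-1|\le\zeta$ for $j\le i$, and $|e_j/\tau_j-1|\le\zeta$ for $j<i+n$.

Both hold for $i=0$. Assume they hold for $i$. By (I2), the known $e_j$ increase, with $e_{j+1}-e_j\ge(\mu-1)\tau_j/2$.

*Step 1: lower bounds.* Since $1+\eta<\mu$, (12) shows that all batches up to $i-2$ have arrived before $t_i$. So for $t\ge t_i^+$,

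$$G_j(t)\ge e_j,\qquad i\le j\le i+n-2 .\tag{14}$$

For the remaining gate we claim

$$G_{i-1}(t)\ge e_i+\Delta_{i-1}\ \text{ for }t\ge t_i^+,\qquad G_{i-1}(t)\ge e_{i+2}\ \text{ for }t\ge(1+\eta/2)t_i .\tag{15}$$

For $i=0$ both bounds follow from $G_{n-1}\ge\tau_{n-1}$. For $i\ge1$ the first is the definition of $t_i^+$.

For the second, consider the through packets born in $[t_{i-1}^+,(1+\eta/2)t_{i-1}]$. They all go to gate $i-1$, and they arrive before $(1+\eta/2)t_i$. Since $\Lambda\eta\ge2$, there are at least $\tau_{i-1}/2$ of them. This exceeds $e_{i+2}-e_{i-1}$, because $\mu^3<1.05$.

Thus every $G$ is at least $e_i$ from $t_i^+$ on. By (10), $(1-\sigma)\mu^2\le1-\sigma/3$. So (13) shows that no gate empties up to time $\mu^2\tau_i$.

*Step 2: gate $i$ is chosen.* By (12), $G_i$ equals $e_i$ from $t_i^+$ until time $(1+\eta)t_i-O(\tau_i^{2/3})$. In particular $t_{i+1}$ is no earlier than that.

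Before $t_{i+1}$ we have $G_i<e_{i+1}-\Delta_i$. By (14) and (15), every other $G$ exceeds $G_i$ by at least $\Delta_{i-1}$ for $t_i^+\le t<\min\{t_{i+1},\mu^2\tau_i\}$. All through packets born in these slots go to gate $i$.

*Step 3: the switch.* Put $t^*=(1+\eta)(1+\eta/2)t_i<\mu^2\tau_i$. Through packets that arrive by $t^*$ were born by $(1+\eta/2)t_i+O(\tau_i^{2/3})$, hence before $t_{i+1}$. So

$$G_i(t)=e_i+\Lambda\Big[\frac t{1+\eta}-t_i\Big]^++O(\Delta_i),\qquad t_i^+\le t\le t^* .$$

At $t^*$ this exceeds $e_i+\tau_i/2>e_{i+1}+\Delta_i$. Hence $t_{i+1}^+\le t^*$, and

$$\frac{\Lambda t_{i+1}}{1+\eta}=\Lambda t_i+e_{i+1}-e_i+O(\Delta_i).\tag{16}$$

By (16), the through packets that arrive in the $3\Delta_i$ slots after $t_{i+1}$ were born at times $t_i+(e_{i+1}-e_i)/\Lambda+O(\Delta_i)$. These times lie in $[t_i^+,t_{i+1})$, so the packets all go to gate $i$. Their number is

$$3\Delta_i\Lambda/(1+\eta)-O(\tau_i^{2/3})\ge2\Delta_i .$$

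Thus $t_{i+1}^+\le t_{i+1}+3\Delta_i$.

By (12), $G_{i+1}=e_{i+1}$ throughout $[t_i^+,t_{i+1}^+]$. From $t_{i+1}$ on, (14) and (15) show that all gates other than $i$ and $i+1$ have $G\ge e_{i+2}$. So only gates $i$ and $i+1$ are chosen in $[t_{i+1},t_{i+1}^+)$. This proves (I1) for $i+1$.

*Step 4: the errors are summable.* By (9), $\tau_0+\dots+\tau_{n-1}=\Lambda t_0$. Counting the through packets in completed batches gives

$$e_j+\dots+e_{j+n-1}=\Lambda t_j+O(\Delta_i),\qquad j=i,\ i+1 .$$

Put $F=e_{i+1}+\dots+e_{i+n-1}$. Together with (16), these two identities yield

$$\Lambda t_{i+1}=(1+\eta)(e_{i+1}+F)+O(\Delta_i),\qquad e_{i+n}=(1+\eta)e_{i+1}+\eta F+O(\Delta_i).$$

By (9), the sequence $t_j=e_j=\tau_j$ satisfies both equations without error terms. All coefficients are positive. Hence the relative errors $|t_{i+1}/\tau_{i+1}-1|$ and $|e_{i+n}/\tau_{i+n}-1|$ are at most

$$\max_{j<i+n}|e_j/\tau_j-1|+O(\tau_i^{-1/4}),$$

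with a constant independent of $i$ and $t_0$. The initial errors are zero. So all errors up to this step are $O(\sum_j\tau_j^{-1/4})=O(t_0^{-1/4})$, which is at most $\zeta$. This proves (I2) for $i+1$ and completes the induction.

*Conclusion.* Every $t\ge t_0$ lies in some interval $[t_i^+,t_{i+1}^+)$, on which $(1-\zeta)\tau_i\le t\le\mu^2\tau_i$. By (10) and (13), the backlog of gate $i+1$ is

$$e_{i+1}-(1-\sigma)t+O(t^{2/3})\le2\sigma t .$$

By (14), each of the $n/2$ consecutive gates $i+n/2-1,\dots,i+n-2$ has

$$G\ge e_{i+n/2-1}\ge2(1-\zeta)\tau_i/\mu\ge1.8\,t .$$

Each therefore has a backlog of at least $t/2$. Every home of level 1 contains one of these gates. ∎
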